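\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\X}[1]{\boldsymbol{X_{#1}}}
\newcommand{\Z}[1]{\boldsymbol{Z_{#1}}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of robust ergodicity and tracking for unimolecular
reaction networks under antithetic integral control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antithetic integral control regulates the mean copy number of a species in a
stochastic reaction network. For unimolecular networks whose characteristic
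matrix lies in an interval, Briat and Khammash showed that one linear program
certifies ergodicity, tracking and convergence of second moments, provided that
the closed-loop state-space is irreducible and the set-point is high enough.
Their proof builds parameter-dependent certificates and then invokes the
fixed-rate theorem of Briat, Gupta and Khammash. We give a short proof of the
whole statement from textbook facts on Metzler matrices and Markov chains. The
probabilistic part comes from one explicit piecewise quadratic Lyapunov
function, and the matrix part from multiplying inequalities by a nonnegative
matrix. The proof also replaces the original family of set-point conditions by
a single weaker inequality, and it extends to the companion theorem on sign
patterns.
\end{abstract}

\section{Introduction}

Integral feedback is one of the mechanisms by which cells keep a quantity at a
fixed level in a changing environment \cite{Yi}. The \emph{antithetic integral
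controller} of Briat, Gupta and Khammash \cite{BGK} realizes it with two species
that annihilate each other. Their theorem concerns a stable, output-controllable
unimolecular network with known rates. If the closed-loop state-space is
irreducible and the set-point exceeds a certain bound, then the closed loop is
ergodic and tracks the set-point in the mean, however large the controller gain
is. This is proved in the supplementary material of \cite{BGK}, following the
Foster--Lyapunov approach to reaction networks of \cite{GBK}.

Since rates are seldom known exactly, Briat and Khammash \cite{BK16} extended
the theorem to all characteristic matrices in an interval $[A^-,A^+]$, and to all
those with a given sign pattern. Their proof of the interval theorem
\cite[Theorem III.2]{BK16} has two layers. The first uses the monotonicity of
the Frobenius eigenvalue and constructs two vectors that depend on the
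perturbation, one of which is shown to be positive by the Woodbury identity. The
second passes these vectors to the theorem of \cite{BGK}, which supplies every
probabilistic conclusion. The later journal version \cite[Section 4]{BK21}
avoids the Woodbury identity and keeps the other steps.

The purpose of this paper is to prove the interval theorem directly. We use no
result of \cite{BGK,BK16,BK21}. The first layer is replaced by the remark that
$p\mapsto p^TA$ has an order-reversing inverse when $A$ is Metzler and Hurwitz
stable. The second is replaced by the sum of four one-line estimates for the
function \eqref{eq:V}. The main difficulty is a cross term between the network
and the actuating species, which grows with the gain. We absorb it with the
squared positive part of a linear form. A free parameter in that form adds as
much damping as we wish without enlarging the cross term, so there is no need
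to divide the state-space into regions. The argument only asks that the
set-point exceed the mean output of the uncontrolled network, and this
condition is also necessary (Remark \ref{rem:sharp}).

Several ingredients are borrowed. The use of a Foster--Lyapunov argument, the
certificates $v$ and $w$, and the integrator $Z_1-Z_2$ come from
\cite{BGK,GBK}. We have not had access to the supplement of \cite{BGK}, so we
make no line-by-line comparison with it and claim no priority for individual
terms of \eqref{eq:V}. Using one stability certificate for a whole interval is
standard; see e.g.\ \cite[Proposition 25]{BK21}. The combination
$z_2+\theta w^Tx$ is used by Wafi, de Oliveira and Sontag \cite{WOS} in their
study of the deterministic model.

\medskip
\noindent\textbf{Outline.} Section \ref{sec:prel} sets up the model and treats a
single network. The interval theorem is proved in Section \ref{sec:rob} and the
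sign-pattern theorem in Section \ref{sec:struct}. Section \ref{sec:ex} compares
the two set-point conditions on an example.

\medskip
\noindent\textbf{Notations.} Inequalities between vectors or matrices are
entrywise, $e_1,\ldots,e_d$ are the coordinate vectors of $\R^d$, and
$[t]_+:=\max\{t,0\}$. A square matrix is \emph{Metzler} if its off-diagonal
entries are nonnegative, and \emph{Hurwitz stable} if its eigenvalues have
negative real parts.

\section{Preliminaries}\label{sec:prel}

\subsection{Unimolecular reaction networks}

A unimolecular network has species $\X{1},\ldots,\X{d}$ and finitely many
reactions. Reaction $j$ moves the state $x\in\mathbb{Z}_{\ge0}^d$ to $x+\zeta_j$
at a rate $\lambda_j(x)$. This rate is affine in $x$ with nonnegative
coefficients, and it vanishes if the jump would leave $\mathbb{Z}_{\ge0}^d$. The
identity
\[
  \sum_j\lambda_j(x)\zeta_j=Ax+b_0
\]
defines the \emph{characteristic matrix} $A$, which is Metzler, and the
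\emph{offset vector} $b_0\ge0$.

\subsection{The antithetic integral controller}

To regulate the species $\X{\ell}$, the controller of \cite{BGK} adds the
reactions
\[
  \emptyset\xrightarrow{\ \mu\ }\Z{1},\qquad
  \emptyset\xrightarrow{\ \theta x_\ell\ }\Z{2},\qquad
  \Z{1}+\Z{2}\xrightarrow{\ \eta z_1z_2\ }\emptyset,\qquad
  \emptyset\xrightarrow{\ kz_1\ }\X{1},
\]
where the labels are propensities and $\mu,\theta,\eta,k>0$. The closed loop is
a Markov chain $\Xi(t)=(X(t),Z_1(t),Z_2(t))$. Its state-space is a subset of
$\mathbb{Z}_{\ge0}^{d+2}$ closed under the reactions, and is \emph{irreducible}
if all its states communicate. For a function $g$ of the state, the generator
$\Lg g$ is the sum, over all reactions, of the propensity times the increment of
$g$. In particular,
\begin{equation}\label{eq:gen}
  \Lg x=Ax+b_0+kz_1e_1,\qquad
  \Lg z_1=\mu-\eta z_1z_2,\qquad
  \Lg(z_1-z_2)=\mu-\theta x_\ell.
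\end{equation}
The control objectives, required from every initial state, are the following.
\begin{itemize}
  \item[\textbf{P1.}] The chain is ergodic: it does not explode, and its law
  converges to a unique stationary distribution.
  \item[\textbf{P2.}] $\E[X_\ell(t)]\to\mu/\theta$ as $t\to\infty$.
  \item[\textbf{P3.}] $\E[X(t)X(t)^T]$ is bounded over $t\ge0$ and converges to
  its stationary value.
\end{itemize}

\subsection{Two classical tools}

\begin{lemma}[{\cite[Chapter 6, Theorem 2.3]{BP}}]\label{lem:metzler}
For a Metzler matrix $A$, these statements are equivalent:
\begin{enumerate}[(a)]
  \item $A$ is Hurwitz stable.
  \item $v^TA<0$ for some vector $v>0$.
  \item $A$ is invertible and $-A^{-1}\ge0$.
\end{enumerate}
\end{lemma}

The second tool is a form of the Foster--Lyapunov criterion \cite{MT}. We
include the usual proof.

\begin{lemma}\label{lem:foster}
Let $\Xi$ be an irreducible continuous-time Markov chain on a countable set,
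with finitely many transitions out of each state. Suppose that
$\Lg V\le C-f$, where $C>0$ is a constant and $V,f\ge0$ have finite sublevel
sets. Then $\Xi$ is ergodic, with stationary distribution $\pi$. Moreover, if
$g/(1+f)$ is bounded, then from every initial state $\E[g(\Xi(t))]$ is bounded
in $t$ and converges to $\pi(g)$.
\end{lemma}

\begin{proof}
Start from a state $s$ and let $\tau_m$ be the exit time from the finite set
$\{V\le m\}$. Dynkin's formula gives
\[
  \E[V(\Xi(t\wedge\tau_m))]+\E\int_0^{t\wedge\tau_m}f(\Xi(r))\,dr\le V(s)+Ct.
\]
Hence $\mathbb{P}(\tau_m\le t)\le(V(s)+Ct)/m$. Letting $m\to\infty$, we see that
there is no explosion and that $\int_0^t\E[f(\Xi(r))]\,dr\le V(s)+Ct$. In
particular, $\liminf_{t\to\infty}\E[f(\Xi(t))]\le C$.

For an irreducible nonexplosive chain, the transition probabilities $p_t(s,s')$
either all tend to zero, or tend to $\pi(s')$, where $\pi>0$ is the unique
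stationary distribution \cite[Sections 3.5--3.6]{Norris}. The first case would
force $\E[f(\Xi(t))]\to\infty$, so the second holds, and $\pi(f)\le C$ by Fatou's
lemma. Stationarity gives $p_t(s,s')\le\pi(s')/\pi(s)$. Therefore
$\sum_{s'}p_t(s,s')g(s')$ is bounded in $t$, and tends to $\pi(g)$ by dominated
convergence.
\end{proof}

\subsection{Ergodicity and tracking for a single network}

The next statement is the fixed-rate theorem of \cite{BGK} with a weaker
condition on the set-point. The quantity $w^Tb_0$ in it is the equilibrium mean
of $X_\ell$ without the controller.

\begin{theorem}\label{th:nominal}
Consider a unimolecular network whose closed-loop state-space is irreducible.
Suppose that $A$ is Hurwitz stable and that $w^T:=-e_\ell^TA^{-1}$ satisfies
\[
  w_1>0\qquad\text{and}\qquad \mu/\theta>w^Tb_0.
\]
Then \textbf{P1}, \textbf{P2} and \textbf{P3} hold for all $\eta,k>0$.
\end{theorem}

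\begin{proof}
By Lemma \ref{lem:metzler}, $w\ge0$ and there are $v>0$ and $c>0$ with
$v^TA\le-cv^T$. Scale $v$ so that $v\ge\theta w$. Define the positive constants
\[
  \delta:=\mu-\theta w^Tb_0,\qquad \kappa:=k\theta w_1,\qquad
  a:=kv_1+2\kappa,\qquad n:=1+\frac{a^2}{2c\kappa},
\]
and the linear forms
\[
  y:=v^Tx,\qquad u_m:=m(z_1-z_2)-\theta w^Tx\quad(m=1,n).
\]
From \eqref{eq:gen} and $w^TA=-e_\ell^T$ we get
\[
  \Lg u_1=\delta-\kappa z_1,\qquad
  \Lg u_n=\Lg u_1+(n-1)(\mu-\theta x_\ell)\le n\mu-\kappa z_1.
\]
Our Lyapunov function is
\begin{equation}\label{eq:V}
  V:=\frac12\Big(y^2+u_1^2+[u_n]_+^2\Big)+\frac{(n+1)\kappa}{\eta}\,z_1.
\end{equation}
A bound on $V$ bounds $x$, $z_1$ and $|u_1|$, and hence also $z_2$. So $V$ has
finite sublevel sets.

Write $R$ for any quantity bounded by a constant times $1+y+z_1$, where the
constant does not depend on the state. Both $\phi(t)=t^2/2$ and
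$\phi(t)=[t]_+^2/2$ have a $1$-Lipschitz derivative, so
$\phi(t+h)-\phi(t)\le\phi'(t)h+h^2/2$. Annihilation does not change $y$, $u_1$ or
$u_n$. Every other reaction changes them by constants and has a propensity that
is affine in $(x,z_1)$. Thus $\Lg\phi(g)\le\phi'(g)\Lg g+R$ for
$g\in\{y,u_1,u_n\}$. Up to a term $R$, the drift $\Lg V$ is therefore at most
the sum of
\begin{align*}
  y\,\Lg y&\le-cy^2+kv_1yz_1+R,\\
  u_1\,\Lg u_1&\le-\kappa z_1u_1-\delta z_2+R,\\
  [u_n]_+\,\Lg u_n&\le-\kappa z_1u_n+R,\\
  \frac{(n+1)\kappa}{\eta}\,\Lg z_1&=-(n+1)\kappa z_1z_2+R.
\end{align*}
The second line uses $u_1\le z_1-z_2$, and the third uses
$u_n\le[u_n]_+\le nz_1$. Since $u_1+u_n\ge(n+1)(z_1-z_2)-2y$, the terms in
$z_1z_2$ cancel in the sum, which leaves
\begin{equation}\label{eq:drift}
  \Lg V\le-cy^2+ayz_1-(n+1)\kappa z_1^2-\delta z_2+R.
\end{equation}
By the choice of $n$ we have $ayz_1\le\frac c2y^2+(n-1)\kappa z_1^2$. Also
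$R\le C+\frac c4y^2+\kappa z_1^2$ for some constant $C>0$. Hence
\[
  \Lg V\le C-f,\qquad f:=\frac c4y^2+\kappa z_1^2+\delta z_2.
\]

Lemma \ref{lem:foster} now gives \textbf{P1} and, with $g=x_ix_j$, \textbf{P3}.
It also shows that $\E[X_\ell(t)]$ converges and that $\E[Z_1(t)-Z_2(t)]$ is
bounded. Counting the firings of the first two controller reactions yields
\[
  \E[Z_1(t)-Z_2(t)]=Z_1(0)-Z_2(0)+\int_0^t\big(\mu-\theta\E[X_\ell(r)]\big)\,dr.
\]
The integral is bounded and its integrand converges, so the limit of the
integrand is zero. This is \textbf{P2}.
\end{proof}

The proof works for every gain because the coefficient $a$ in \eqref{eq:drift}
does not involve $n$. The positive part in \eqref{eq:V} is what lets us discard
the term $-(n-1)\theta x_\ell$ of $\Lg u_n$. The next two remarks are not needed
for the theorems that follow.

\begin{remark}\label{rem:sharp}
Under the other hypotheses of Theorem \ref{th:nominal}, the condition
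$\mu/\theta>w^Tb_0$ is necessary. Indeed, assume \textbf{P1}--\textbf{P3}. Then
$\E[X(t)]$ is bounded, and $\E[Z_1(t)]\le Z_1(0)+\mu t$, so counting firings
gives
\[
  \E[w^TX(t)]=w^TX(0)+\int_0^t\big(w^Tb_0-\E[X_\ell(r)]+kw_1\E[Z_1(r)]\big)\,dr.
\]
Divide by $t$ and let $t\to\infty$. Fatou's lemma gives
$\mu/\theta-w^Tb_0\ge kw_1\pi(z_1)$. The right-hand side is positive, because
$\pi>0$ and some states have $z_1\ge1$.
\end{remark}

\begin{remark}
The conclusions of Theorem \ref{th:nominal} also hold for a random initial state
with finite second moments. Until the chain hits the finite set $F=\{f\le C\}$,
the process $V(\Xi(t))$ is a nonnegative supermartingale, and $y^2\le2V$. The
strong Markov property then bounds $\E_s[y(t)^2]$ by
$2V(s)+\max_{s'\in F}\sup_r\E_{s'}[y(r)^2]$, where the subscript is the initial
state. This bound is integrable in $s$, so dominated convergence applies.
\end{remark}

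\section{Robust ergodicity for interval matrices}\label{sec:rob}

\subsection{Preliminaries}

Fix Metzler matrices $A^-\le A^+$ and vectors $0\le b_0^-\le b_0^+$, and let
\[
  \mathcal{A}:=\{A:\ A^-\le A\le A^+\},\qquad
  \mathcal{B}:=\{b_0:\ b_0^-\le b_0\le b_0^+\}.
\]
Every matrix in $\mathcal{A}$ is Metzler. All the comparisons we need are
instances of part (a) below.

\begin{lemma}\label{lem:order}
Let $A$ be Metzler and Hurwitz stable, and let $w^T:=-e_\ell^TA^{-1}$.
\begin{enumerate}[(a)]
  \item If $p^TA\le r^TA$, then $p\ge r$.
  \item If $v>0$, $c>0$ and $v^TA\le-cv^T$, then $w\le v/(cv_\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), multiply on the right by $-A^{-1}\ge0$. For (b), apply (a) to
$v^TA\le-cv_\ell e_\ell^T=cv_\ell w^TA$.
\end{proof}

\subsection{Main result}

With the conditions \eqref{eq:old}, the following is
\cite[Theorem III.2]{BK16}. The proof shows that \eqref{eq:new} is enough.

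\begin{theorem}\label{th:robust}
These two statements are equivalent:
\begin{enumerate}[(a)]
  \item Every $A\in\mathcal{A}$ is Hurwitz stable and admits a vector $w\ge0$
  with $w_1>0$ and $w^TA+e_\ell^T=0$.
  \item Some vectors $v_+>0$ and $w_-\ge0$ satisfy $v_+^TA^+<0$, $w_-^Te_1>0$
  and $w_-^TA^-+e_\ell^T=0$.
\end{enumerate}
Suppose that they hold, and consider any unimolecular network with
$(A,b_0)\in\mathcal{A}\times\mathcal{B}$ whose closed-loop state-space is
irreducible. Then \textbf{P1}, \textbf{P2} and \textbf{P3} hold for all
$\eta,k>0$ as soon as
\begin{equation}\label{eq:new}
  \frac{\mu}{\theta}>-e_\ell^T(A^+)^{-1}b_0^+.
\end{equation}
In particular, they hold if there are $c>0$ and $q\in\R_{>0}^d$ such that, for
all $0\le\Delta\le A^+-A^-$,
\begin{equation}\label{eq:old}
  \frac{\mu}{\theta}>
  \frac{q^T(A^+-\Delta)^{-1}b_0^+}{c\,q^T(A^+-\Delta)^{-1}e_\ell}
  \qquad\text{and}\qquad
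  q^T\big(c(A^+-\Delta)^{-1}+I\big)\ge0.
\end{equation}
\end{theorem}

\begin{proof}
To get (b) from (a), take $A=A^-$ for $w_-$, and apply Lemma \ref{lem:metzler}
to $A^+$ for $v_+$.

Assume (b) and let $A\in\mathcal{A}$. Since $v_+^TA\le v_+^TA^+<0$, the matrix
$A$ is Hurwitz stable, as is $A^+$. Put $w^T:=-e_\ell^TA^{-1}$ and
$w_+^T:=-e_\ell^T(A^+)^{-1}\ge0$. Then
\[
  w_+^TA\ \le\ w_+^TA^+\ =\ w^TA\ =\ w_-^TA^-\ \le\ w_-^TA,
\]
because the three middle terms equal $-e_\ell^T$. Lemma \ref{lem:order}(a) gives
$w_-\le w\le w_+$. The lower bound proves (a). The upper bound and
\eqref{eq:new} give $w^Tb_0\le w_+^Tb_0^+<\mu/\theta$, so Theorem
\ref{th:nominal} yields \textbf{P1}--\textbf{P3}.

Finally, assume \eqref{eq:old} and put $v^T:=-q^T(A^+)^{-1}$. This vector is
positive, since $-(A^+)^{-1}$ is nonnegative and has no zero column. At
$\Delta=0$, the conditions read $\mu/\theta>v^Tb_0^+/(cv_\ell)$ and
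$v^TA^+\le-cv^T$. By Lemma \ref{lem:order}(b), they imply \eqref{eq:new}.
\end{proof}

Statement (b) is the linear program of \cite{BK16}. Once it is feasible,
checking the set-point by \eqref{eq:new} takes one linear system, with no search
over $c$, $q$ or $\Delta$. By Remark \ref{rem:sharp}, the threshold cannot be
lowered when the pair $(A^+,b_0^+)$ comes from a network of the family with an
irreducible closed-loop state-space.

\section{Structural ergodicity for sign patterns}\label{sec:struct}

We now suppose that only the signs of the entries of $A$ are known. Encode them
in a Metzler matrix $G\in\{-1,0,1\}^{d\times d}$, and let
$\mathcal{Q}(G):=\{A:\sgn(A)=G\}$, where $\sgn$ acts entrywise. The \emph{graph
of $G$} has nodes $1,\ldots,d$ and an edge $i\to j$ whenever $i\ne j$ and
$G_{ji}=1$. The following is \cite[Theorem IV.2]{BK16}. The link between
stability and acyclicity is known \cite{Briat}, and the idea of adding the edge
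$\ell\to1$ is taken from \cite{BK16}. We check both directly, without Farkas'
lemma.

\begin{theorem}\label{th:struct}
For $\ell\ne1$, these three statements are equivalent:
\begin{enumerate}[(a)]
  \item Every $A\in\mathcal{Q}(G)$ is Hurwitz stable; and every such $A$ admits
  a vector $w\ge0$ with $w_1>0$ and $w^TA+e_\ell^T=0$.
  \item $G$ has a negative diagonal and an acyclic graph; and this graph has a
  path from $1$ to $\ell$.
  \item Some $v>0$ satisfies $v^TG<0$; and some $p,r\ge0$ satisfy
  $\|p+r\|_1=1$ and $r=\sgn(G+e_1e_\ell^T)p$.
\end{enumerate}
Suppose that they hold, and consider any unimolecular network with
$A\in\mathcal{Q}(G)$ and $b_0\ge0$ whose closed-loop state-space is irreducible.
Then \textbf{P1}, \textbf{P2} and \textbf{P3} hold for all $\eta,k>0$ as soon as
$\mu/\theta>-e_\ell^TA^{-1}b_0$. In particular, they hold if
$\mu/\theta>v^Tb_0/(cv_\ell)$ for some $c>0$ and $v>0$ with $v^T(A+cI)\le0$.
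\end{theorem}

\begin{proof}
Each statement has two halves, and we begin with the first ones. As
$G\in\mathcal{Q}(G)$, the first half of (a) implies that of (c), by Lemma
\ref{lem:metzler}. The latter reads $G_{ii}v_i+\sum_{j:\,i\to j}v_j<0$ for all
$i$. It forces $G_{ii}=-1$, and $v_j<v_i$ along each edge $i\to j$, which gives
the first half of (b). Assume that half. For $A\in\mathcal{Q}(G)$ and $h\ge0$,
the equation $\xi^TA+h^T=0$ reads
\[
  |A_{ii}|\,\xi_i=h_i+\sum_{j:\,i\to j}A_{ji}\xi_j,\qquad i=1,\ldots,d.
\]
Working backwards from the sinks of the graph, we find a unique solution. It is
nonnegative, and $\xi_i>0$ exactly when a path, possibly of length zero, leads
from $i$ to the support of $h$. Taking $h>0$ shows that $A$ is Hurwitz stable.
The three first halves are thus equivalent, and we assume them from now on.

Taking $h=e_\ell$ shows that the second halves of (a) and (b) are equivalent.
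Now add the edge $\ell\to1$ to the graph. Up to scaling, the second half of (c)
asks for a nonzero $p\ge0$ with $p_j\le\sum_{i:\,i\to j}p_i$ for all $j$, the sum
being taken in the enlarged graph. The indicator of a cycle is such a vector.
Conversely, each node in the support of such a vector has a predecessor in the
support, so there is a cycle. Since the original graph is acyclic, the enlarged
one has a cycle exactly when the original one has a path from $1$ to $\ell$.

The last two assertions follow from Theorem \ref{th:nominal} and Lemma
\ref{lem:order}(b).
\end{proof}

\section{Example}\label{sec:ex}

Consider an affine instance of the switch studied in \cite[Section V]{BK16},
with $\ell=2$. The species $\X{1}$ and $\X{2}$ are produced at the rates
$\alpha_1+k_{21}x_2$ and $\alpha_2+k_{12}x_1$, and are degraded at the rates
$\gamma_1x_1$ and $\gamma_2x_2$. Let $\alpha_1,\alpha_2\in(0,1]$,
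$\gamma_1,k_{12}\in[1,2]$, $\gamma_2\in[3,4]$ and $k_{21}\in[0,1]$. Suitable
sequences of reactions raise or lower any one of the four copy numbers by one,
so the state-space $\mathbb{Z}_{\ge0}^4$ is irreducible. We have
\[
  A^-=\begin{bmatrix}-2&0\\1&-4\end{bmatrix},\qquad
  A^+=\begin{bmatrix}-1&1\\2&-3\end{bmatrix},\qquad
  b_0^+=\begin{bmatrix}1\\1\end{bmatrix}.
\]
Statement (b) of Theorem \ref{th:robust} holds with $v_+=(5,2)$ and
$w_-=(1/8,1/4)$. Since $w_+=(2,1)$, condition \eqref{eq:new} is $\mu/\theta>3$,
and by Remark \ref{rem:sharp} this is exact for the family.

In comparison, \eqref{eq:old} at $\Delta=0$ requires a vector $v=(t,1)>0$ with
$(1-c)t\ge2$, $t\le3-c$ and $\mu/\theta>(t+1)/c$. The first two inequalities give
$t>2$ and $c\le2-\sqrt3$. So \eqref{eq:old} certifies no set-point below
$3(2+\sqrt3)$, which exceeds $11$.

\section{Conclusion}

The interval and sign-pattern theorems of \cite{BK16}, including their
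probabilistic conclusions, follow from the function \eqref{eq:V} and elementary
comparisons. The same function applies to the deterministic rate equations,
which are \eqref{eq:gen} with $\Lg$ read as $d/dt$. Since $V$ is continuously
differentiable, the chain rule and the same four estimates give $\dot V\le C-f$
on the nonnegative orthant. The sublevel sets of $V$ and $f$ are compact there,
so all nonnegative solutions are bounded when $A$ is Hurwitz stable, $w_1>0$ and
$\mu/\theta>w^Tb_0$. For $b_0=0$ and general nonnegative input and output
vectors, boundedness was proved in \cite{WOS} by estimates along trajectories,
and its authors report that earlier attempts with Lyapunov functions had not
succeeded. Our argument relies on affine propensities in the controlled network,
and we have not treated bimolecular networks.

\end{document}
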